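# The least number of Newton-min iterations on the Fathi linear complementarity problem

Claude

*Autonomous unpublished manuscript*

The Fathi problem is a linear complementarity problem in $n$ variables with a symmetric positive definite matrix. Dussault, Frappier and Gilbert proved that the Harker and Pang version of the Newton-min algorithm, started at zero with small extra stepsizes, solves it in exactly $n$ iterations. Their experiments suggested that other stepsizes would do no better. This paper determines the least number of iterations from zero over all positive stepsizes. For every $n\geqslant 8$, this number is four, and it is attained with stepsizes that satisfy an Armijo condition. If the stepsizes are bounded above by a constant, a number of iterations independent of $n$ is possible exactly when the constant exceeds one. Unit steps alone also take $n$ iterations, but one well-placed burst of unit steps brings the Harker and Pang count down to at most $6\sqrt n$. This order is optimal among methods whose steps are unit steps or change at most one index. With a burst that is longer by two steps, the count can become exponential.

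**Keywords:** Fathi problem, Harker and Pang algorithm, iterative complexity, line search, linear complementarity problem, long stepsize, Newton-min algorithm, Newton path.

**AMS MSC 2010:** 49M15, 65K15, 90C33.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) is the system

$$0\leqslant x\perp (Mx+q)\geqslant 0. \tag{1.1}$$

It has a unique solution for every $q$ when $M$ is a **P**-matrix, that is, has positive principal minors [19, 5]. Its solutions are the zeros of the piecewise affine map

$$F(x):=\min(x,Mx+q).$$

The *plain Newton-min algorithm* selects an affine piece of $F$ that is active at the current iterate and moves to the zero of that piece. It converges for **M**-matrices [1, 12], but may cycle for **P**-matrices [3]. Harker and Pang [11] keep the same direction, go beyond the first kink of $F$ by an extra stepsize, and require a decrease of $\Theta:=\frac12\|F\|^2$.

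Dussault, Frappier and Gilbert [6] studied this method on the *Fathi problem* [8], whose data are

$$M_{ij}=4\min(i,j)-2\quad(i\ne j),\qquad M_{ii}=4i-3,\qquad q=-e, \tag{1.2}$$

where $e$ is the vector of all ones. This matrix is symmetric positive definite, and the solution is $\bar x=(1,0,\dots,0)$. They proved that the method takes exactly $n$ iterations from $x=0$ when the extra stepsizes are small. With an exact line search, they observed $n$ or $n+1$ iterations in dimensions up to $2048$. They inferred that the problem is hard for the Newton-min direction however the stepsizes are chosen, and their later work modifies the direction [7].

These counts concern particular stepsize rules. To separate the role of the direction from that of the rule, we ask *how few iterations are needed on the Fathi problem when the stepsizes are chosen as well as possible*. We have not found this question in the literature. The answers below are for the starting point zero and exact arithmetic.

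1. For $n\geqslant8$, the minimum over all positive stepsizes is **four** (proposition 4.2). The minimum is attained by the Harker and Pang algorithm itself, as stated in [6], where the extra stepsize has no upper bound. One of the four stepsizes is $3/2$, and the Armijo condition holds for any parameter $\omega\leqslant1/4$.

2. A stepsize larger than one is essential for a bounded count. Stepsizes in $(0,1]$ need at least $\log_2n$ iterations, whereas suitable stepsizes in $(0,1+\delta]$, with $0<\delta\leqslant1$, need $O(1/\delta)$ iterations uniformly in $n$ (proposition 4.3).

3. Unit steps alone and small Harker and Pang steps alone both take $n$ iterations. An explicit interleaving of the two takes at most $6\sqrt n$, and we compute its count exactly (proposition 5.4). At least $2\sqrt n-2$ iterations are needed whenever each step is a unit step or changes at most one index (corollary 5.5).

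4. If the burst of unit steps in this interleaving is lengthened by two, the Harker and Pang phase that follows can take more than $2^{\lfloor (n-1)/16\rfloor-2}$ iterations (proposition 5.6). The lower bound $n$ of [6] thus becomes exponential on the same problem, from another starting point.

The Fathi problem is therefore not hard for the Newton-min direction. The theorem of [6] and the observations made there on the exact line search are not affected. Our stepsizes are designed for this problem and are not proposed as a general line search.

Several ingredients are classical. The path $F^{-1}(\tau F(x))$ goes back to Katzenelson [14] and underlies the path search of Ralph [18]. Murty [16] and Fathi [8] constructed exponentially long pivoting paths. The parity rule of section 3 is that of the Klee–Minty cube, whose description by linear algebra modulo 2 is used in [9]; see [21] for the cube orientation associated with an LCP and [20] for the combinatorial analogue of unit steps. Júdice and Pires [13] mix block pivots and single pivots in order to ensure termination. Long steps are known to accelerate gradient descent [22, 10, 2], by a different mechanism.

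Among recent works, Chen and Xia [4] bound the number of single pivots of Bard's rule when the Cayley transform of $M$ has $\ell_\infty$ norm less than one. For (1.2), this norm equals one. Papadopoulos and Hintermüller [17] explain the slow progress of unit steps on obstacle problems. For the complexity of interior point methods, see [15] and its references. These works do not optimize the Newton-min stepsizes.

Section 2 defines the algorithms, and section 3 establishes the structure of the Fathi problem. Long stepsizes are treated in section 4 and interleavings in section 5. Section 6 illustrates the results and section 7 concludes.

**Notation.** We write $[i:j]$ for the set of integers from $i$ to $j$, and $\|\cdot\|$ for the Euclidean norm. Absolute values of vectors are componentwise. From now on, $M$ and $q$ are given by (1.2) and $n\geqslant2$.

## 2 Runs of the Newton-min algorithm

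For $x\in\mathbb R^n$, set

$$w(x):=Mx-e,\qquad y(x):=w(x)-x,\qquad p(x):=w(x)+x,$$

so that

$$p=|y|+2F. \tag{2.1}$$

A point is *on a kink* if some $y_i$ vanishes there. The *sign vector* $s(x)$ has $s_i=+1$ if $y_i(x)\geqslant0$, and $s_i=-1$ otherwise. The *cell* of $s\in\{\pm1\}^n$ is the open polyhedron

$$C_s:=\{x: s_iy_i(x)>0\text{ for all }i\}.$$

On its closure, $F$ coincides with the invertible affine map $F^s$ whose $i$th component is $x_i$ if $s_i=+1$ and $w_i$ if $s_i=-1$. The zero $\hat x^s$ of $F^s$ is the *target* of $s$. We write $\hat x:=\hat x^{s(x)}$. The Newton-min direction at $x$ is $\hat x-x$, with the same convention on kinks as in [6].

**Definition 2.1 (run)** A *run* is a sequence

$$x^k=x^{k-1}+\alpha_k(\hat x^{k-1}-x^{k-1}),\qquad \alpha_k>0.$$

It starts at $x^0=0$ unless otherwise stated. Its *length* is the first $k$ such that $x^k=\bar x$. An iteration with $\alpha_k=1$ is a *unit step*.

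A *break-stepsize* at a point $x$ off the kinks is an $\alpha>0$ such that $x+\alpha(\hat x-x)$ is on a kink. Fix $\omega\in(0,1/2)$. The following iteration is that of [6; algorithm 2.4].

**Algorithm 2.2 (HP step)** Let $x\ne\bar x$ be off the kinks.

1. If there is no break-stepsize in $(0,1)$, take $\alpha=1$.
2. Otherwise, let $\check\alpha$ be the smallest break-stepsize. Take $\alpha=\check\alpha+\varepsilon$, where the *extra stepsize* $\varepsilon>0$ is such that $\alpha$ is not a break-stepsize and
$$\Theta(x+\alpha(\hat x-x))\leqslant(1-2\omega\alpha)\,\Theta(x). \tag{2.2}$$
3. Set $x^+=x+\alpha(\hat x-x)$.

Small extra stepsizes are admissible, because $F(x+\check\alpha(\hat x-x))=(1-\check\alpha)F(x)$ and $(1-\check\alpha)^2<1-2\omega\check\alpha$. A statement is said to hold *for small HP steps* if it holds whenever all the extra stepsizes are below some positive bound. This bound may depend on $n$ and on the starting point.

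## 3 The Fathi problem

### A tridiagonal form

Although $M$ is dense, the relation between $p$ and $y$ is local. In other words, the Cayley transform of $M$ is tridiagonal.

**Lemma 3.1 (tridiagonal form)** *Set $p_0:=-2-p_1$ and $p_{n+1}:=p_n$. At every $x$ and for all $i\in[1:n]$,*

$$p_{i-1}-2p_i+p_{i+1}=-4x_i\qquad\text{and}\qquad 2y_i=p_{i-1}+p_{i+1}. \tag{3.1}$$

PROOF. The formula $p_i=\sum_j(4\min(i,j)-2)x_j-1$ holds for $i\in[0:n+1]$. The second difference of $i\mapsto\min(i,j)$ is $-1$ at $i=j$ and zero elsewhere. This gives the first identity. The second follows from $y_i=p_i-2x_i$. □

**Lemma 3.2 (targets)** *The values $\hat p$ and $\hat y$ of $p$ and $y$ at $\hat x^s$ satisfy, for $i\in[1:n]$,*

$$\hat y_i=s_i\hat p_i,\qquad \hat p_{i-1}=2s_i\hat p_i-\hat p_{i+1},\qquad \operatorname{sign}\hat y_i=-s_1\cdots s_{i-1}. \tag{3.2}$$

*In particular, no target is on a kink. Moreover, $\hat p_1+\hat p_2=2$ if $s_1=-1$.*

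PROOF. The first identity restates $F^s=0$, and the second then follows from (3.1). We have $\hat p_{n+1}=\hat p_n\neq0$, since otherwise $\hat p$ would vanish, contradicting $\hat p_0+\hat p_1=-2$.

By backward induction, $|\hat p_{i-1}|\geqslant|\hat p_i|$ and $\hat p_{i-1}$ has the sign of $s_i\hat p_i$. The equation $\hat p_0+\hat p_1=-2$ then forces $\hat p_0<0$, which determines all the signs. The last claim is the recurrence at $i=1$. □

We have $y(\bar x)=(-1,1,\dots,1)$. Call an index $i$ *wrong* at $x$ if $s_i(x)\ne s_i(\bar x)$, and let $W(x)$ be the set of wrong indices. Since $\bar x$ is strictly complementary, $\hat x=\bar x$ if and only if $W(x)=\varnothing$. The sign formula in (3.2) is the *parity rule*

$$i\in W(\hat x)\quad\Longleftrightarrow\quad W(x)\cap[1:i-1]\text{ has an odd number of elements}. \tag{3.3}$$

Encode $W(x)$ by $B_x(t):=\sum_{i\in W(x)}t^i$, with coefficients modulo 2 and powers of $t$ truncated after $t^n$. Since $W(0)=[2:n]$,

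$$B_0=\frac{t^2}{1+t}\qquad\text{and}\qquad B_{\hat x}=\frac t{1+t}\,B_x. \tag{3.4}$$

After $k$ unit steps the code is $t^{k+2}/(1+t)^{k+1}$, which first vanishes for $k=n-1$. Hence the plain Newton-min algorithm takes exactly $n$ iterations.

### The Newton path

The equation $F(x)=f$ says that $x-f$ solves the LCP with data $(M,q+Mf-f)$. Since $M$ is a **P**-matrix, $F$ is bijective. It is also continuous and proper, its affine pieces being invertible, so it is a homeomorphism. The *Newton path* from a point $x$ off the kinks is

$$\xi(\tau):=F^{-1}(\tau F(x)),\qquad \tau\text{ decreasing from }1\text{ to }0.$$

**Lemma 3.3 (shape of the path)** *There are numbers $1=\tau_0>\dots>\tau_{L+1}=0$ and distinct sign vectors $s^0,\dots,s^L$ such that, with $\xi_l:=\xi(\tau_l)$,*

$$\xi(\tau)=\hat x^{s^l}+\frac\tau{\tau_l}\big(\xi_l-\hat x^{s^l}\big)\in C_{s^l}\qquad\text{for }\tau\in(\tau_{l+1},\tau_l). \tag{3.5}$$

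*For $l\in[1:L]$, the set $E_l:=\{i:y_i(\xi_l)=0\}$ is nonempty, and $s^l_i=-s^l_1\cdots s^l_{i-1}$ for $i\in E_l$.*

PROOF. Suppose that $\tau_l>0$ has been defined. For $i\notin E_l$, let $s^l_i$ be the sign of $y_i(\xi_l)$. For $i\in E_l$, define $s^l_i$ by the stated formula, in increasing order of $i$.

By (3.2), the segment from $\xi_l$ to $\hat x^{s^l}$ enters $C_{s^l}$. While it stays there, $F=F^{s^l}$ takes the value $\tau F(x)$ at the point given by (3.5). Let $\tau_{l+1}$ be the value at which it leaves the cell, or zero if it does not leave.

The points of the path in a cell $C_s$ lie on the line $\tau\mapsto(F^s)^{-1}(\tau F(x))$. By convexity, no cell is visited twice, and the construction ends. □

**Lemma 3.4 (following the path)** *With the notation of lemma 3.3, the following hold.*

1. *Some run from $x$, with stepsizes in $(0,1]$ and iterates off the kinks, has length at most $1+\sum_{l=1}^L|E_l|$.*
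2. *If $|E_l|=1$ for all $l\in[1:L]$, small HP steps from $x$ visit $C_{s^0},\dots,C_{s^L}$ in turn and take exactly $L+1$ iterations.*
3. *If some $y_i\circ\xi$ changes sign at least $K$ times, small HP steps from $x$ take more than $K$ iterations.*

PROOF. 1) Say that $(z,s)$ is *$k$-accessible* if every neighborhood of $z$ contains a point of $C_s$ that is reached from $x$ in $k$ iterations, off the kinks, with stepsizes in $(0,1)$.

Suppose that this holds, and let $z'=z+\alpha(\hat x^s-z)$ with $\alpha\in[0,1)$. Stepsizes slightly larger than $\alpha$ show that $(z',s')$ is $(k+1)$-accessible. Here $s'_i$ is the sign of $y_i(z')$ when this number is nonzero, and $s'_i=-s_1\cdots s_{i-1}$ otherwise.

Apply this once with $(z,z')=(\xi_{l-1},\xi_l)$, and then $|E_l|-1$ times with $z=z'=\xi_l$. After $j$ applications, the first $j$ indices of $E_l$ have the signs prescribed by $s^l$. Thus $(\xi_l,s^l)$ is $(|E_1|+\dots+|E_l|)$-accessible. From $C_{s^L}$, a unit step reaches $\bar x$.

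2) We show by induction that the $l$th iterate belongs to $C_{s^l}$ and tends to $\xi_l$ as the extra stepsizes tend to zero. In the cell of $s=s^{l-1}$, the break-stepsizes in $(0,1)$ are the numbers $|y_i|/(|y_i|+|\hat y_i|)$ for the indices with $s_i\hat y_i<0$. At $\xi_{l-1}$, these numbers are positive, and only the index of $E_l$ gives the smallest one. The induction step follows by continuity. From $C_{s^L}$, the algorithm takes a unit step.

3) Choose $K+1$ values of $\tau$ at which $y_i\circ\xi$ has alternating strict signs. Consider a run of length at most $K$ with extra stepsizes at most $\varepsilon\leqslant1$. Its iterates are bounded independently of $\varepsilon$. If $\varepsilon$ is small, its last step is of type 1 in algorithm 2.2, since $\bar x$ is not on a kink.

Let $\beta_k$ be the first break-stepsize at iteration $k$, with $\beta_k=1$ at the last iteration. Set $\theta_k:=\prod_{j\leqslant k}(1-\beta_j)$, with $\theta_0=1$. Since $F$ is Lipschitz, $F(x^k)=\theta_kF(x)+O(\varepsilon)$. For $\tau\in[\theta_k,\theta_{k-1}]$, the point

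$$x^{k-1}+(1-\tau/\theta_{k-1})(\hat x^{k-1}-x^{k-1})$$

lies in the closure of the cell of $x^{k-1}$, and its image by $F$ is $\tau F(x)+O(\varepsilon)$. It is therefore close to $\xi(\tau)$.

At most $K$ such intervals cover $[0,1]$, so one of them contains two consecutive chosen values. For small $\varepsilon$, the function $y_i$ then takes both strict signs on the closure of a cell, which is impossible. □

## 4 The shortest run

Set $\sigma_i:=(-1)^i(2(n-i)+1)$. This sequence satisfies the recurrence in (3.2) with $s=-e$, as well as $\sigma_{n+1}=\sigma_n$ and $\sigma_0+\sigma_1=2$. The target of zero is therefore $-\sigma$, and

$$x^1=-\alpha_1\sigma,\qquad w(x^1)=-(1-\alpha_1)e,\qquad y_i(x^1)=\alpha_1(1+\sigma_i)-1. \tag{4.1}$$

Thus $s_i(x^1)=+1$ exactly when $i$ is even and $\alpha_1\geqslant1/(2(n-i)+2)$.

The next lemma contains the main idea of this section. Crossing a few kinks at the first iteration makes the next target small in its last components. A step beyond that target then corrects all the last signs at once.

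**Lemma 4.1 (the first two iterations)** *Let $c\in[4:n-1]$ be a multiple of 4, and set*

$$\rho:=1-\frac1{2(n-c)+2},\qquad \nu_i:=\frac{2(n-i)+1}{2(n-c)+1}.$$

*Let $u$ be the point (4.1) for $\alpha_1=1-\rho$, and let $\kappa:=-y_c(\hat u)$. Then $0<\kappa\leqslant\frac23\,5^{1-c/2}$. If $\alpha\kappa<(\alpha-1)\rho$ with $\alpha>1$, the point $z:=u+\alpha(\hat u-u)$ satisfies*

$$y_i(z)>-y_c(z)=\alpha\kappa>0\qquad\text{for all }i>c. \tag{4.2}$$

PROOF. By (4.1),

$$u_i=-\rho(-1)^i\nu_i,\qquad w(u)=-\rho e,\qquad y_i(u)=\rho\big((-1)^i\nu_i-1\big).$$

So $s_i(u)=+1$ exactly for $i=2,4,\dots,c$, and $y_c(u)=0$.

Write $\hat p=p(\hat u)$. By (3.2), $\hat p_i$ is proportional to $\sigma_i$ for $i\geqslant c$, and $\hat p_c<0$ because $c/2$ is even. Hence $\kappa>0$ and $\hat p_i=-\kappa(-1)^i\nu_i$ for $i\geqslant c$.

For $i\leqslant c$, we have $s_{i+1}=-s_i$, so (3.2) gives $|\hat p_{i-1}|=2|\hat p_i|+|\hat p_{i+1}|$. It follows that $|\hat p_{i-2}|\geqslant5|\hat p_i|$ for $i\in[4:c]$. Also, $\hat p_1\geqslant2\hat p_2>0$ and $\hat p_1+\hat p_2=2$, so $\hat p_2\leqslant2/3$. This proves the bound on $\kappa$.

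Finally, $y_c(z)=-\alpha\kappa$. For $i>c$, we have $0<\nu_i<1$ and

$$y_i(z)=(\alpha-1)\rho-(-1)^i\nu_i\big[(\alpha-1)\rho-\alpha\kappa\big]>\alpha\kappa.\qquad\square$$

A slight increase of $\alpha_1$ moves $u$ off the kinks without changing its sign vector or its target. It therefore preserves all the strict inequalities satisfied by $u$ and $z$.

**Proposition 4.2 (four iterations)** *Let $n\geqslant8$. The shortest run has length four. If $\omega\leqslant1/4$, this length is attained by HP steps with*

$$\alpha_1\text{ slightly larger than }\frac1{2n-6},\qquad\alpha_2=\frac32,\qquad \alpha_3\text{ slightly larger than }\check\alpha,\qquad \alpha_4=1,$$

*where $\check\alpha$ is the first break-stepsize at $x^2$.*

PROOF. *1) A run of length four.* Apply lemma 4.1 with $c=4$ and $\alpha=3/2$. Set $N:=2n-7\geqslant9$, so that $\rho=N/(N+1)$ and $\nu_i=1+(8-2i)/N$. The recurrence (3.2) gives

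$$(\hat p_1,\hat p_2,\hat p_3,\hat p_4)=\kappa\Big(17-\frac{10}N,\;7-\frac4N,\;-3+\frac2N,\;-1\Big),\qquad\kappa=\frac N{12N-7}.$$

In particular, $3\kappa<\rho$, so (4.2) holds. Since $2y(z)=3y(\hat u)-y(u)$,

$$2y_1(z)=-3\hat p_1+\frac{2N+6}{N+1}<0,\qquad 2y_2(z)=3\hat p_2-\frac4{N+1}>0,$$

where we used $\hat p_1\geqslant4/3$ and $\hat p_2>7/12$. Also $y_3(z)>0$, because $y_3(\hat u)>0>y_3(u)$.

For $\alpha_1$ slightly larger than $1-\rho$, we thus have $W(x^2)=\{4\}$ and $y_i(x^2)>|y_4(x^2)|$ for all $i\geqslant5$. By (3.2),

$$y(\hat x^2)=\tfrac19(-11,7,3,1,-1,\dots,-1).$$

On the segment from $x^2$ to $\hat x^2$, the first three signs do not change, and index 4 changes sign strictly before every $i\geqslant5$. A small HP step gives $W(x^3)=\varnothing$, and a unit step then reaches $\bar x$.

*2) The Armijo condition.* The first two stepsizes exceed the corresponding first break-stepsizes, which lie in $(0,1)$. It remains to check (2.2), with strict inequality and $\omega=1/4$, for the steps from $0$ to $u$ and from $u$ to $z$.

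All the components of $F(u)$ equal $-\rho$, except $F_2(u)=-\rho\nu_2$. For the first step, the condition is

$$nN^2+8N+16<n(N+1)(N+\tfrac12).$$

This is $16N+32<n(3N+1)$, which holds for $n\geqslant8$.

For the second step, the condition is $\|2F(z)\|<\|F(u)\|$. From $2z=3\hat u-u$ and the signs found above,

$$|2F_i(z)|=\begin{cases}|F_i(u)|&\text{if }i=1,2,\\ 3\kappa(3-2/N)+\rho\nu_3&\text{if }i=3,\\ (\rho-3\kappa)\nu_i&\text{if }i\geqslant4.\end{cases}$$

Since $3\kappa(3-2/N)<3/4$, the third component is less than $\rho(\frac74+\frac{11}{4N})\leqslant\frac{37}{18}\rho$. Furthermore, $0<\rho-3\kappa<\frac34\rho$ and

$$\sum_{i\geqslant4}\nu_i^2\leqslant\sum_{i\geqslant4}\nu_i=\frac{(n-3)^2}{2n-7}\leqslant\frac{n-2}2.$$

The condition now follows from $(\frac{37}{18})^2+\frac9{32}(n-2)<n-2$, which holds for $n\geqslant8$.

*3) No run is shorter.* Suppose that a shortest run has length at most three. By (4.1), $3\in W(x^1)$, so the length is at least two. If $s(x^1)=s(0)$, then $\alpha_1<1$ and the first two iterations can be merged into one, contrary to minimality. Hence $s_i(x^1)=+1$ exactly for $i=2,4,\dots,c$, for some even $c\geqslant2$.

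We first show that $W(x^2)\ne\varnothing$.

- If $c\geqslant4$, the parity rule gives $y_4(\hat x^1)<0\leqslant y_4(x^1)$, while $y_5$ is negative at both points. Thus $4\in W(x^2)$ if $\alpha_2\geqslant1$, and $5\in W(x^2)$ if $\alpha_2\leqslant1$.
- If $c=2$, then $\alpha_1\geqslant1/(2n-2)$, and (3.2) gives $p_i(\hat x^1)=\sigma_i/(4n-7)$ for $i\geqslant2$. Hence
$$y_4(\hat x^1)=-\frac{2n-7}{4n-7}<-\frac2{n-1}\leqslant y_4(x^1)<0.$$
Thus $4\in W(x^2)$ for every $\alpha_2>0$.

It follows that $x^3=\bar x$ and $\alpha_3\ne1$. Then $x^2=\beta\bar x+(1-\beta)\hat x^2$ with $\beta:=1/(1-\alpha_3)\ne0$. For $i\geqslant2$, this implies

$$x^2_i=0\quad\text{if }i\notin W(x^2),\qquad w_i(x^2)=\beta\quad\text{if }i\in W(x^2). \tag{4.3}$$

If $\alpha_2=1$, the second smallest element $i$ of $W(x^1)$ is wrong at $x^2$ by (3.3), and $w_i(x^2)=0$. This contradicts (4.3).

If $\alpha_2\ne1$, then $x_i^2=(1-\alpha_2)x^1_i\ne0$ for $i=2,4,\dots,c$, so these indices are wrong at $x^2$. Whatever the value of $c$, both 2 and 4 now belong to $W(x^2)$, and $w_2(x^2)=w_4(x^2)$. Since $w(x^1)$ is a multiple of $e$, we get $w_2(\hat x^1)=w_4(\hat x^1)$. But (3.2) gives $w_2(\hat x^1)>0\geqslant w_4(\hat x^1)$, a contradiction. □

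**Proposition 4.3 (the threshold is one)**

1. *Every run with stepsizes in $(0,1]$ has length at least $\log_2n$.*
2. *For $\delta\in(0,1]$ and every $n$, some run with stepsizes in $(0,1+\delta]$ and iterates off the kinks has length at most $3+1000/\delta$.*

PROOF. 1) By (3.3), the second, fourth, … elements of $W(x)$ are also wrong at $\hat x$, hence on the whole segment from $x$ to $\hat x$. Therefore $|W(x^k)|\geqslant\lfloor(n-1)/2^k\rfloor$, which vanishes only if $2^k\geqslant n$.

2) Let $K\geqslant2$ be the smallest even integer with $5^{K-1}\geqslant2/\delta$, and set $c:=2K$. Then $5^K<250/\delta$ and

$$c\,2^c=2K4^K\leqslant4\cdot5^K<1000/\delta.$$

If $n\leqslant c$, unit steps suffice. Otherwise $\rho\geqslant3/4$ and $(1+\delta)\kappa\leqslant\frac23\delta<\delta\rho$, so lemma 4.1 applies with $\alpha=1+\delta$. Increasing $\alpha_1$ slightly, and decreasing $\alpha_2$ slightly if necessary, we obtain $x^1$ and $x^2$ off the kinks with $y_i(x^2)>|y_c(x^2)|$ for all $i>c$.

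These inequalities persist along the Newton path from $x^2$. Indeed, if $s_i=+1$ for all $i>c$, then (3.2) gives $\hat y_i=\hat p_c=s_c\hat y_c$ for these $i$. The affine function $y_i-s_cy_c$ thus vanishes at the target, and it equals $y_i-|y_c|$ on the closed cell. By (3.5) and induction on the segments of the path, $y_i-|y_c|$ is a positive multiple of $\tau$.

Only the first $c$ signs can therefore change. The path visits at most $2^c$ cells, and $|E_l|\leqslant c$. Lemma 3.4(1) completes the run in at most $1+c\,2^c$ further iterations. □

## 5 Interleaving unit steps and Harker and Pang steps

### A lower bound

**Proposition 5.1 (trade-off)** *Suppose that a run of finite length contains $U$ unit steps, and that its other iterations make $H$ sign changes in total, each iteration counting the indices at which $s(x^k)$ and $s(x^{k-1})$ differ. Then $(U+1)(H+1)\geqslant n$.*

PROOF. A unit step multiplies the code $B$ by $t/(1+t)$, and each of the other sign changes adds a monomial to it. The final code is zero. By (3.4), there are indices $i_f$ and integers $U_f\in[0:U]$ such that

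$$\frac{t^{U+2}}{(1+t)^{U+1}}=\sum_{f=1}^Ht^{i_f}\Big(\frac t{1+t}\Big)^{U_f}.$$

Multiply by $(1+t)^U$. The left-hand side then has at least $n-U-1$ monomials of degree at most $n$, and each term on the right has at most $U+1$. Thus $n-U-1\leqslant H(U+1)$. □

### A burst that attains this order

Let $P\geqslant8$ be a power of two with $P<n$. Write

$$n-1=mP+r\quad\text{with }0\leqslant r<P,\qquad c_j:=r+1+jP\quad\text{for }j\in[1:m].$$

In particular, $c_m=n$.

**Algorithm 5.2 (burst of length $U$)** Starting from zero,

1. take $r$ small HP steps;
2. take $U$ unit steps;
3. take small HP steps until $\bar x$ is reached.

By [6; remark 4.1(1), lemma 4.2 and corollary 4.5], the first $r$ small HP steps from zero change the signs of $2,\dots,r+1$, one at a time, and no others. They leave $W=[r+2:n]$. Since $(1+t)^P=1+t^P$ modulo 2, the code after $k<P$ further unit steps is

$$t^{r+2+k}(1+t)^{P-1-k}(1+t^P+t^{2P}+\cdots). \tag{5.1}$$

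When $k$ is close to $P$, the wrong indices are therefore grouped in $m$ short blocks. The work lies in showing that phase 3 removes each block in a bounded number of steps.

Take $U=P-3$, and let $X$ be the point reached at the end of phase 2. By (5.1) with $k=P-4$, it is the target associated with $W=\bigcup_j[c_j-3:c_j]$. Define

$$\mu_j:=p_{c_j}(X)>0,\qquad \eta_j:=1-p_{c_j+1}(X)/\mu_j,\qquad\ell:=P-4\geqslant4.$$

By (3.2), the values of $p(X)/\mu_j$ at $c_j-5,\dots,c_j$ are

$$25-11\eta_j,\quad 9-4\eta_j,\quad-(7-3\eta_j),\quad5-2\eta_j,\quad-(3-\eta_j),\quad1.$$

Between the blocks, $p(X)$ is an affine function of the index. Hence $\eta_m=0$ and, for $j\geqslant2$,

$$\mu_{j-1}=\mu_j\big[9-4\eta_j+\ell(16-7\eta_j)\big],\qquad\eta_{j-1}\mu_{j-1}=(16-7\eta_j)\mu_j. \tag{5.2}$$

Backward induction gives $0\leqslant\eta_j\leqslant1/\ell\leqslant1/4$. At a target, $|y|=|p|$, so $F=\min(p,0)$ by (2.1). Thus $F(X)$ is supported on the indices $c_j-3$ and $c_j-1$.

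Consider the Newton path from $X$, on which $p=|y|+2\tau F(X)$. Call the indices $c_j-4$, $c_j-2$ and $c_j$ *live*. At any other index $i\geqslant2$, the two neighboring components of $F(X)$ vanish, so (3.1) gives

$$2y_i=|y_{i-1}|+|y_{i+1}|\geqslant0. \tag{5.3}$$

For $c_{j-1}<i<c_j-4$, it follows that $x_i=F_i=0$. Hence $p$ remains affine on $[c_{j-1}:c_j-4]$ along the path. For $\tau>0$, set

$$(a_j,b_j,v_j):=\frac{(y_{c_j-4},\,y_{c_j-2},\,y_{c_j})}{\tau\mu_j},\qquad g_j:=\frac{p_{c_j-5}-p_{c_j-4}}{\tau\mu_j(16-7\eta_j)},\qquad g_{m+1}:=0.$$

By (5.2), $p_{c_j}-p_{c_j+1}=\tau\mu_j\eta_jg_{j+1}$. Write (3.1) at the three live indices of block $j$, and eliminate $y_{c_j-3}$ and $y_{c_j-1}$ by (5.3). With $\eta=\eta_j$, this gives

$$4a_j-3|a_j|=|b_j|-28+12\eta+2(16-7\eta)g_j, \tag{5.4a}$$

$$4b_j-2|b_j|=|a_j|+|v_j|-40+16\eta, \tag{5.4b}$$

$$4v_j-3|v_j|=|b_j|-12+4\eta-2\eta g_{j+1}. \tag{5.4c}$$

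For $j\geqslant2$, the affine interpolation between blocks gives

$$g_j=|v_{j-1}|+\frac{(9-4\eta)|v_{j-1}|-|a_j|}{\ell(16-7\eta)},\qquad\text{so that}\qquad-\frac{|a_j|}{57}\leqslant g_j\leqslant\frac76|v_{j-1}|. \tag{5.4d}$$

The next lemma shows that work on one block disturbs the later blocks very little.

**Lemma 5.3 (excluded kinks)** *Let $j\in[1:m]$. At a point of the path where $v_i\leqslant0$ for all $i\geqslant j$ and $b_i\leqslant0$ for all $i>j$, the following hold.*

1. *$b_i<0$ for all $i>j$.*
2. *$v_i<0$ for all $i\geqslant j$ such that $b_i\leqslant0$.*
3. *$a_i\neq0$ for all $i>j$ such that $b_{i-1}\leqslant0$.*
4. *If $j<m$ and $v_j=0$, then $a_{j+1}<0$.*

PROOF. Write $\eta=\eta_i$. For $i\geqslant j$, (5.4c) and (5.4d) give $7|v_i|\leqslant12-4\eta+\frac73\eta|v_i|$, that is, $|v_i|\leqslant12/7$. Hence $g_i\leqslant2$ for $i>j$. For these $i$, (5.4b) gives $|a_i|\leqslant40$ and $|b_i|\leqslant7$, so that $g_i\geqslant-1$.

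1) If $b_i=0$, then $|a_i|\geqslant38-16\eta$ by (5.4b). If $a_i\geqslant0$, (5.4a) gives $a_i\leqslant36-16\eta$. If $a_i<0$, (5.4a) and (5.4d) give $7|a_i|\leqslant28+2|a_i|/\ell$, so $|a_i|<5$. Both cases are contradictory.

2) Eliminating $|b_i|$ between (5.4b) and (5.4c) yields

$$41|v_i|=32-8\eta+12\eta g_{i+1}+|a_i|\geqslant32-20\eta>0. \tag{5.5}$$

3) If $a_i=0$, then $g_i\geqslant|v_{i-1}|\geqslant0$ by (5.4d). The equality in (5.5) for block $i-1$ then gives $|v_{i-1}|\geqslant30/41$. Therefore

$$2(16-7\eta)g_i\geqslant23-11\eta.$$

On the other hand, $|b_i|\geqslant(38-16\eta)/6$ by (5.4b), so (5.4a) gives

$$2(16-7\eta)g_i=28-12\eta-|b_i|\leqslant22-9\eta.$$

These bounds are incompatible with $\eta\leqslant1/4$.

4) Here $g_{j+1}\leqslant0$ and $|b_{j+1}|\leqslant7$, so the right-hand side of (5.4a) for block $j+1$ is negative. □

**Proposition 5.4 (exact count)** *Let $P\geqslant8$ be a power of two with $P<n$. With $U=P-3$, algorithm 5.2 takes exactly*

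$$r+P+4m-4$$

*iterations. Each of its iterations is a unit step or changes exactly one sign.*

PROOF. We list the cells visited by the Newton path from $X$. They form $m$ stages. In stage $j$, the signs of $(a_i,b_i,v_i)$ are $(+,+,+)$ for $i<j$ and $(+,-,-)$ for $i>j+1$. No index other than a live one is wrong. Blocks $j$ and $j+1$ pass through the following states.

| State | Block $j$ | Block $j+1$ | Next sign change |
|---|---|---|---|
| 1 (absent if $j=1$) | $(-,-,-)$ | $(+,-,-)$ | $a_j$ |
| 2 | $(+,-,-)$ | $(+,-,-)$ | $b_j$ |
| 3 | $(+,+,-)$ | $(+,-,-)$ | $a_{j+1}$, or $v_m$ if $j=m$ |
| 4 (absent if $j=m$) | $(+,+,-)$ | $(-,-,-)$ | $v_j$ |

The point $X$ is in state 2 of stage 1, and state 4 leads to state 1 of the next stage. We must justify the last column.

In each state $W\neq\varnothing$, so the current segment of the path ends on a kink. The hypotheses of lemma 5.3 hold at that endpoint. A component $y_i$ can vanish there only if its sign in the cell differs from its sign at the target. By the parity rule, this excludes every index that precedes the first wrong one, including index 1. Lemma 5.3 excludes the live indices of the blocks after $j$, except $a_{j+1}$ in states 3 and 4. The remaining live indices are settled as follows.

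- In state 1, the parity rule excludes $b_j$, and lemma 5.3(2) excludes $v_j$.
- In state 2, lemma 5.3(2) excludes $v_j$.
- In state 3 with $j<m$, lemma 5.3(4) excludes $v_j$, since $a_{j+1}\geqslant0$.
- In state 4, the parity rule excludes $a_{j+1}$.

Thus at most one live component vanishes, namely the one in the table. If another component vanished, (5.3) would propagate the zero in both directions, and either $y_1$ or two live components would vanish. So exactly the announced component vanishes. Its sign at the target depends only on the preceding signs, so it changes sign by lemma 3.3.

The path therefore crosses $4m-2$ kinks, each with a single index. By lemma 3.4(2), phase 3 takes $4m-1$ iterations. Adding the $r+P-3$ iterations of the first two phases gives the count. □

**Corollary 5.5 (optimal interleaving)** *Among the runs in which each iteration is a unit step or changes at most one sign, the shortest has length between $2\sqrt n-2$ and $6\sqrt n$.*

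PROOF. By proposition 5.1, the length is at least $U+H\geqslant2\sqrt n-2$. For $n\leqslant16$, unit steps give the upper bound. For $n\geqslant17$, choose the power of two $P\in[\sqrt n,2\sqrt n)$. Then $8\leqslant P<n$, and proposition 5.4 gives a length at most $2P+4n/P\leqslant6\sqrt n$. □

### A burst that is two steps longer

The order $\sqrt n$ does not follow from the small number of wrong indices alone. Two more unit steps leave only $m$ wrong indices, but each block then amplifies the changes in the preceding one. The proof is a horseshoe argument, as for the tent map.

**Proposition 5.6 (exponential count)** *Let $P\geqslant16$ be a power of two with $2P<n$. With $U=P-1$, phase 3 of algorithm 5.2 takes more than $2^{m-2}$ iterations.*

PROOF. *1) The equations of the path.* By (5.1) with $k=P-2$, phase 2 now ends at the target $X$ associated with $W=\bigcup_j\{c_j-1,c_j\}$. Define $\mu_j$ and $\eta_j$ as before, and set $\ell:=P-2\geqslant14$. The values of $p(X)/\mu_j$ at $c_j-3,\dots,c_j$ are

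$$13-5\eta_j,\quad5-2\eta_j,\quad-(3-\eta_j),\quad1.$$

The identities (5.2) hold with $5-2\eta_j$ and $8-3\eta_j$ in place of $9-4\eta_j$ and $16-7\eta_j$. Hence $0\leqslant\eta_j\leqslant1/14$. The vector $F(X)$ is supported on the indices $c_j-1$.

On the Newton path from $X$, set

$$(a_j,v_j):=\frac{(y_{c_j-2},\,y_{c_j})}{\tau\mu_j},\qquad g_j:=\frac{p_{c_j-3}-p_{c_j-2}}{\tau\mu_j(8-3\eta_j)},\qquad g_{m+1}:=0.$$

Fix $j\geqslant2$, and drop the index $j$ from $a_j,v_j,g_j,\eta_j$. The elimination that gave (5.4) now gives

$$4a-3|a|=|v|-12+4\eta+2(8-3\eta)g, \tag{5.6a}$$

$$4v-3|v|=|a|-12+4\eta-2\eta g_{j+1}, \tag{5.6b}$$

$$(8-3\eta)g=(8-3\eta)|v_{j-1}|+\big[(5-2\eta)|v_{j-1}|-|a|\big]/\ell. \tag{5.6c}$$

Equation (5.6c) for the next block shows that $g_{j+1}\leqslant2|v|$.

Let $\Delta:=p(\xi(\tau))/\tau-p(X)$. By (2.1) and (3.1),

$$|\Delta_i|\leqslant\big|y_i(\xi(\tau))/\tau-y_i(X)\big|=\tfrac12|\Delta_{i-1}+\Delta_{i+1}|.$$

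Since $\Delta_{n+1}=\Delta_n$, backward induction shows that $|\Delta_i|$ is nonincreasing in $i$. Now $\Delta_{c_j}=\mu_j(|v|-1)$ and $\eta g_{j+1}=\eta+(\Delta_{c_j}-\Delta_{c_j+1})/\mu_j$. Therefore

$$\eta g_{j+1}\geqslant\eta-2\max(0,1-|v|). \tag{5.7}$$

*2) Four implications.*

(a) *If $|v_{j-1}|=1$, then $a>0$.* Indeed, $\Delta_i=0$ for $i\geqslant c_{j-1}$, so $a$ has its initial value $5-2\eta$.

(b) *If $v_{j-1}=0$, then $a<0$.* Here $g\leqslant0$. If $a\geqslant0$, (5.6a) gives $|v|\geqslant|a|+11$. Then (5.6b) and (5.7) give $4v-3|v|<|v|$, so $v<0$. Equation (5.6b) now yields $7|v|\leqslant12+4\eta|v|$. Hence $|v|<2$, a contradiction.

(c) *If $a=0$, then $v\leqslant-5/3$.* If $|v|<1$, (5.6b) and (5.7) would give $-7|v|\leqslant-8+2\eta-4|v|$, which is false. So $|v|\geqslant1$ and $4v-3|v|\leqslant-12+2\eta$. It follows that $v\leqslant-(12-2\eta)/7\leqslant-5/3$.

(d) *If $|v_{j-1}|=5/3$, then $v\geqslant5/3$.* Suppose that $v<5/3$. Using $2\eta g_{j+1}\leqslant\frac27|v|$ in (5.6b), and considering both signs of $v$, we get

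$$|a|<15\qquad\text{and}\qquad|a|\leqslant|v|+\tfrac{25}2-4\eta.$$

Since $4a-3|a|\leqslant|a|$, (5.6a) gives $(8-3\eta)g\leqslant\frac{49}4-4\eta$. But (5.6c) gives $(8-3\eta)g\geqslant\frac{40}3-5\eta-\frac12$. These bounds are incompatible with $\eta\leqslant1/14$.

*3) Counting.* Call a closed interval of $(0,1]$ a *sweep* of $v_j$ if $|v_j|$ takes the values $0$ and $5/3$ at its endpoints, in either order. The function $v_1$ has a sweep, since $v_1=-1$ at $\tau=1$ and $v_1\to+\infty$ as $\tau\to0$.

By (a), (b) and continuity, a sweep of $v_{j-1}$ contains a point where $a_j=0$. At that point $v_j\leqslant-5/3$, by (c). By (d), $v_j\geqslant5/3$ at one of the endpoints. Hence this interval contains a sign change of $v_j$, and two sweeps of $v_j$ with disjoint interiors.

By induction, $v_{m-1}$ has $2^{m-2}$ sweeps with disjoint interiors. So $v_m$ changes sign at least $2^{m-2}$ times, and lemma 3.4(3) applies. □

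Taking $P=16$ gives, for every $n\geqslant33$, an explicit starting point from which small HP steps need more than $2^{\lfloor(n-1)/16\rfloor-2}$ iterations on the Fathi problem.

## 6 Illustration

For $n=8$, the points in the proof of proposition 4.2 are

$$u=\tfrac1{10}(15,-13,11,-9,7,-5,3,-1),\qquad\hat u=\tfrac1{101}(143,0,-25,0,7,-5,3,-1).$$

The stepsize $3/2$ gives

$$y(z)\approx(-0.92,\;0.68,\;1.37,\;-0.13,\;0.70,\;0.27,\;0.56,\;0.41).$$

Only index 4 is wrong. The first break-stepsize at $z$ is $243/445$, and crossing it corrects that index.

Table 6.1 compares the iteration counts. The column on the exact line search is quoted from [6; table 5.1]. The other columns are values of proved formulas, not results of floating point computations.

| $n$ | Unit steps only, or small HP steps only | Exact line search [6] | Algorithm 5.2, $U=P-3$ | Shortest run |
|---|---|---|---|---|
| 128 | 128 | 128 | 55 ($P=16$) | 4 |
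| 512 | 512 | 513 | 119 ($P=32$) | 4 |
| 2048 | 2048 | 2049 | 247 ($P=64$) | 4 |

Table 6.1: Number of iterations on the Fathi problem, starting from zero.

For $n=2048$ and $P=64$, replacing the burst of 61 unit steps by one of 63 raises the count from 247 to more than $2^{29}$.

## 7 Conclusion

On the Fathi problem started at zero, the stepsizes alone move the number of Newton-min iterations from four to an exponential in $n$. The optimum is four for $n\geqslant8$, and it is compatible with the Armijo condition for $\omega\leqslant1/4$. A bounded count requires a stepsize larger than one. When only unit steps and steps changing at most one sign are allowed, the optimal order is $\sqrt n$.

Two questions remain open. For arbitrary stepsizes in $(0,1]$, we only know that the shortest run has length between $\log_2n$ and $6\sqrt n$. We also have no proof that the exact line search takes about $n$ iterations, as observed in [6].
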